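# A Sharp Noise Threshold for Transportation of Measure Regression with Bounded Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the regression model of Ghodrati and Panaretos, a response distribution on a convex body $\Omega\subset\mathbb R^d$ arises from a covariate distribution through an unknown optimal map, followed by a random optimal map with mean identity and Lipschitz constant at most $L$. We show that, for $d\ge2$, the value of $L$ decides whether estimation is possible uniformly over the law of the noise. Suppose that the covariate densities are uniformly bounded and that the regression potential is uniformly strongly convex. If $L<d/(d-1)$, Fréchet least squares converges at a uniform polynomial rate, however degenerate the noise maps are. If $L\ge d/(d-1)$ and $\Omega$ is a cube, no estimator is uniformly consistent, even when every covariate is the uniform law on a fixed subcube. For highly smooth densities and maps on the cube, the minimax 1-Wasserstein risk jumps at this threshold from nearly parametric to constant order. In the well-conditioned Gaussian model the threshold is $2$ in every dimension $d\geq 2$, and for $L\ge 7/4$ the minimax risk has the exact order $(1+(2-L)_+N)^{-1/2}$ at sample size $N$.

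**AMS subject classifications:** Primary 62R20, 62C20; secondary 49Q22.

**Keywords:** distributional regression, Fréchet mean, minimax lower bound, variance inequality.

## 1. Introduction

When covariates and responses are probability distributions, optimal maps give an interpretable way of linking them. Ghodrati and Panaretos introduced such a model on the line [6], found its minimax rate [7], and extended it to $\mathbb R^d$ [8]. A neural network version appears in [12]. In [8] the noise is a random gradient map with mean identity. Its Lipschitz constant is bounded by a known number $L$, while its strong convexity constant need only be positive. The identifiability theorem and the convergence rates of [8] are stated for a fixed law of the data. In this paper we ask whether they can be improved to guarantees that are uniform over the unknown noise law, as is possible on the line.

Existing stability results for Fréchet means do not settle this. The analysis in [8] rests on the variance inequality of Chewi et al. [4], which follows work of Ahidar-Coutrix et al. [1]. Its constant is the mean strong convexity of the noise, and this can be arbitrarily small for every $L>1$. The rates of Le Gouic et al. [9] require $\alpha$-strongly convex potentials with $L-\alpha<1$, and the main barycenter rates of Li et al. [10] also depend on strong convexity. Carlier et al. [3] assume instead that, with positive probability, the observed measures are regular and have densities bounded above and below. They also give planar examples of instability without such assumptions. The bound $L$ controls none of these quantities.

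We find that the answer depends on whether $L$ is below $d/(d-1)$. Under this threshold, we prove a Hölder variance inequality for Fréchet means with bounded density, in which strong convexity of the noise plays no role. It gives uniform polynomial rates when the covariate densities are bounded and the regression potential is uniformly strongly convex. With enough smoothness, the rate in 1-Wasserstein risk is arbitrarily close to $N^{-1/2}$. At and above the threshold, we construct on the cube two regression maps close to the identity that no sample size can separate uniformly over the noise. The construction uses the classical fact that projections along finitely many directions do not determine a measure [5]. In the plane, this is also the mechanism of the examples in [3]. Our contribution is to locate the threshold exactly and to prove stability all the way up to it. With no restriction on the densities or on the regression potential, we locate the threshold on the cube only between $2d/(2d-1)$ and $d/(d-1)$.

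The Gaussian model of [8] behaves differently. For well-conditioned covariances and regression matrices, its threshold is $2$ in every dimension $d\ge2$. We determine the minimax risk near this value, jointly in $L$ and $N$.

## 2. Background on Optimal Transport and Notation

We refer to [11] for the facts in this section. Throughout, $d\ge2$, and $\Omega\subset\mathbb R^d$ is compact and convex, with non-empty interior and diameter $D$. For $p\in\{1,2\}$, the Wasserstein distance is defined by
$$W_p^p(b,b')=\inf_\gamma\int\|x-y\|^p\,d\gamma(x,y),$$
where $\gamma$ ranges over the couplings of $b$ and $b'$. For measures on $\Omega$ we have $W_1\le W_2\le (DW_1)^{1/2}$. By Kantorovich–Rubinstein duality, $W_1(b,b')$ is the maximum of $\int g\,d(b-b')$ over 1-Lipschitz functions $g$.

We write $T\#b$ for the image of $b$ under $T$. The gradient $T$ of a convex function is a $W_2$-optimal map from $b$ to $T\#b$, and the function is called its potential.

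**Notation.** The Lebesgue measure of $B$ is $|B|$. The $C^k$ norm is the largest supremum norm of a partial derivative of order at most $k$. For matrices, $\preceq$ is the semidefinite order, $\|\cdot\|$ the operator norm and $\|\cdot\|_F$ the Frobenius norm. We write $\Pi_j=I-e_je_j^\top$ for the projection that deletes the $j$th coordinate. Positive constants $c,C$ may change from line to line, and $c_d,C_d$ depend only on $d$. The relation $a\lesssim b$ means $a\le Cb$. Finally,
$$L_d:=\frac d{d-1},\qquad \kappa:=d-(d-1)L,$$
so that $\kappa\in(0,1)$ exactly when $1<L<L_d$.

## 3. The Model and its Uniform Identifiability

For $L>1$, let $\mathcal T(L)$ be the class of maps used in [8]. It consists of the gradients $T=\nabla\varphi$ of twice differentiable functions on $\mathbb R^d$ such that $T(\Omega)\subset\Omega$ and
$$\alpha(T) I\preceq\nabla^2\varphi\preceq LI\quad\text{for some }\alpha(T)>0.$$
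We observe pairs $(\mu_i,\nu_i)$ satisfying
$$\nu_i=S_i\#(T_0\#\mu_i),\qquad i=1,\dots,N. \tag{1}$$

**Assumption 3.1.** The $\mu_i$ are i.i.d. absolutely continuous probability measures on $\Omega$.

**Assumption 3.2.** The regression map $T_0$ lies in $\mathcal T(L)$.

**Assumption 3.3.** The noise maps $S_i$ are i.i.d. in $\mathcal T(L)$, are independent of the covariates, and satisfy $\mathbb E S_i(x)=x$ for all $x\in\Omega$.

Write $(\mu,\nu,S)$ for a generic copy, and let $M(T)=\frac12\mathbb E W_2^2(T\#\mu,\nu)$. By [8, Theorem 3.4], $T_0$ is the essentially unique minimiser of $M$. The margin obtained in that proof is proportional to $\mathbb E\alpha(S)$. Applied with $b=T_0\#\mu$, our first result gives a margin that does not depend on the law of $S$.

**Theorem 3.4 (Uniform variance inequality).** *Let $S$ satisfy Assumption 3.3, let $b,b'$ be probability measures on $\Omega$, and put $F(\cdot)=\frac12\mathbb EW_2^2(\cdot,S\#b)$. Then*
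$$F(b')-F(b)\ge c\,W_1(b,b')^{2q}$$
*in each of the following cases.*

*(a) $L<L_d$ and $b$ has a density bounded by $R$. Here $q=C_d\,\kappa^{-1}\log(e/\kappa)\geq 1$.*

*(b) $L<L_d$ and both $b$ and $b'$ have densities of $C^k(\mathbb R^d)$ norm at most $R$, where $k\ge1$. Here $q=1+(d+1)/k$.*

*(c) $L<2d/(2d-1)$. Here $q\ge1$ depends only on $d$ and $L$.*

*The constant $c>0$ depends only on $\Omega$, $L$ and, where they appear, $R$ and $k$.*

**Remark 3.5 (The origin of the threshold).** A singular matrix between $0$ and $LI$ has trace at most $(d-1)L$, whereas $\nabla S$ has mean trace $d$. So when $\kappa>0$, the noise cannot always be degenerate at a given place. Every realisation may still be nearly degenerate somewhere. For example, on a cube, $S$ may almost collapse one of $m$ equal parallel slabs, chosen at random, and stretch the others by about $m/(m-1)$. The proof therefore has to combine local information from different realisations.

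## 4. Statistical Analysis

We use the semi-metric $\rho$ of [8] together with its $W_1$ analogue:
$$\rho(T,T')=\big[\mathbb E_\mu W_2^2(T\#\mu,T'\#\mu)\big]^{1/2},\qquad \rho_1(T,T')=\mathbb E_\mu W_1(T\#\mu,T'\#\mu).$$
Since $\rho_1\le\rho\le(D\rho_1)^{1/2}$, they define the same notion of uniform consistency.

Fix $\alpha\in(0,1)$ and $R>0$. We consider three nested kinds of model.

- $\mathcal P(L)$ consists of all models satisfying Assumptions 3.1–3.3.
- $\mathcal P^0(L)$ also requires $\alpha(T_0)\ge\alpha$ and covariate densities bounded by $R$.
- For $k\ge1$, $\mathcal P^k(L)$ requires covariate densities of $C^k(\mathbb R^d)$ norm at most $R$, and that $T_0$ belong to
$$\mathcal T^k(L):=\{T\in\mathcal T(L):\ \alpha(T)\ge\alpha,\ \|T\|_{C^{k+1}(\Omega)}\le R\}.$$

None of these classes restricts the noise beyond Assumption 3.3. Given a class $\mathcal C\subset\mathcal T(L)$ containing $T_0$, such as the Hölder class of [8], let $\hat T_N\in\mathcal C$ be a measurable minimiser, up to an error of $1/N$, of
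$$M_N(T)=\frac1{2N}\sum_{i=1}^NW_2^2(T\#\mu_i,\nu_i).$$

**Theorem 4.1 (Rates below the threshold).** *The following bounds hold with constants $C$ that depend only on $\Omega,L,\alpha,R,k$.*

*(a) If $L<L_d$, then throughout $\mathcal P^0(L)$,*
$$\mathbb E\rho_1(\hat T_N,T_0)\le CN^{-c_d\kappa/\log(e/\kappa)}.$$

*(b) If $L<L_d$, $k>d$ and $\mathcal C=\mathcal T^k(L)$, then throughout $\mathcal P^k(L)$,*
$$\mathbb E\rho_1(\hat T_N,T_0)\le CN^{-k/(2k+8d+8)}.$$

*(c) If $L<2d/(2d-1)$, then $\mathbb E\rho_1(\hat T_N,T_0)\le CN^{-\tau}$ throughout $\mathcal P(L)$, for some $\tau=\tau(d,L)>0$.*

The next theorem shows that the condition $L<L_d$ cannot be relaxed, even to $L\le L_d$.

**Theorem 4.2 (Lower bound).** *Let $\Omega=[-1,1]^d$, let $s\ge2$ be an integer and let $\varepsilon>0$. There exist a measure $\mu$, a constant $c>0$, and maps $T_+,T_-$ whose potentials are within $\varepsilon$ of $\|x\|^2/2$ in $C^s(\mathbb R^d)$, with the following property. For every $N\ge1$ and every*
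$$L\ge L_d-c/N,$$
*there are models $P_\pm\in\mathcal P(L)$, with regression maps $T_\pm$ and all covariates equal to $\mu$, such that every estimator $\tilde T_N$ satisfies*
$$\max_\pm P_\pm\{\rho_1(\tilde T_N,T_\pm)\ge c\}\ge\tfrac14 .$$
*The measure $\mu$ can be chosen (i) to have a $C^\infty(\mathbb R^d)$ density, or (ii) to be the uniform law on $[0,\frac1{4d}]^d$.*

**Corollary 4.3 (Sharp threshold).** *Let $\Omega=[-1,1]^d$ and $k\ge0$, and let $R$ be large enough in terms of $d,k,\alpha$. Then*
$$\lim_{N\to\infty}\ \inf_{\tilde T_N}\ \sup_{\mathcal P^k(L)}\mathbb E\rho(\tilde T_N,T_0)=0\quad\text{if and only if}\quad L<\frac d{d-1}.$$
*If $k>d$ and $1<L<L_d$, the minimax $\rho_1$ risk lies between $cN^{-1/2}$ and $CN^{-k/(2k+8d+8)}$.*

The last exponent does not depend on $L$. For large $k$, the minimax $\rho_1$ exponent therefore stays close to $1/2$ on the whole interval $1<L<L_d$, and drops to $0$ at $L_d$.

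**Remark 4.4 (The case $d=1$).** On the line, compositions of optimal maps are optimal. Hence $M(T)-M(T_0)=\rho^2(T,T_0)/2$ for every noise law, and there is no threshold. This agrees with the formal value $L_1=\infty$.

**Remark 4.5 (Scope).** The noise laws in Theorem 4.2 depend on $N$. The theorem thus does not contradict the fixed-law statements of [8], but shows that they have no uniform version when $L\ge L_d$. For the unrestricted class $\mathcal P(L)$, the range $2d/(2d-1)\le L<L_d$ remains open. We do not claim optimality of the exponents in Theorem 4.1(a) and (c), or of the rates for $\rho$ that follow from $\rho^2\le D\rho_1$.

## 5. Gaussian Case

Now let $\mu_i=N(0,\Sigma_i)$, and let $T_0$ and $S_i$ be positive definite matrices. Model (1) becomes
$$\nu_i=N(0,\,S_iT_0\Sigma_iT_0S_i).$$
Fix $0<\alpha<1<\bar\alpha$, and let $\mathcal S$ be the set of symmetric matrices with spectrum in $[\alpha,\bar\alpha]$.

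**Assumption 5.1.** The matrix $T_0$ and the i.i.d. matrices $\Sigma_i$ lie in $\mathcal S$. The $S_i$ are i.i.d. and independent of the $\Sigma_i$, with $0\prec S_i\preceq LI$ and $\mathbb ES_i=I$.

Let $\mathcal G(L)$ be this class of models, and let $\hat T_N$ minimise $M_N$ over $\mathcal S$.

**Theorem 5.2 (Minimax rate, Gaussian case).** *There are $c,C>0$, depending only on $d,\alpha,\bar\alpha$, such that for all $N\ge1$ and $L\ge7/4$,*
$$\frac{c}{\sqrt{1+(2-L)_+N}}\le\inf_{\tilde T_N}\sup_{\mathcal G(L)}\mathbb E\rho(\tilde T_N,T_0)\le\sup_{\mathcal G(L)}\mathbb E\rho(\hat T_N,T_0)\le\frac{C}{\sqrt{1+(2-L)_+N}}.$$
*The upper bound holds for every $L>1$.*

The two thresholds agree only in the plane. For $d\ge3$, a Gaussian measure is determined by its projections on the coordinate hyperplanes, so the construction behind Theorem 4.2 is not available.

## 6. Proofs

We use two standard statistical facts.

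- *Entropy* [14, Theorem 2.7.1]. Consider the functions on $\Omega$ with $C^k$ norm at most $R$ and $R$-Lipschitz derivatives of order $k$. In the supremum norm, they admit an $\epsilon$-net of log-cardinality at most $C\epsilon^{-d/(k+1)}$.
- *Two-point bound* [13, Chapter 2]. Suppose two sample laws are within $1/2$ in total variation and their parameters are at semi-distance at least $2c$. Then every estimator errs by at least $c$, with probability at least $1/4$, under one of them.

### The variance inequality

For $S=\nabla\varphi$, write
$$V_x(y)=\varphi(y)-\varphi(x)-\langle S(x),y-x\rangle.$$
The first lemma is the computation underlying the variance inequality of [4].

**Lemma 6.1.** *Let $\varphi$ be strongly convex on $\mathbb R^d$ with $L$-Lipschitz gradient $S$, and put $f=\|x\|^2/2-\varphi$. For any $b,b'$ with finite second moments, there is a coupling $\gamma$ of $b$ and $b'$ such that*
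$$\tfrac12W_2^2(b',S\#b)-\tfrac12W_2^2(b,S\#b)=\int f\,d(b'-b)+\int V_x(y)\,d\gamma(x,y). \tag{2}$$
*Moreover,*
$$\|S(y)-S(x)\|^2\le2LV_x(y). \tag{3}$$

*Proof.* Since $S$ is a homeomorphism of $\mathbb R^d$, we can choose $\gamma$ so that $(S(x),y)$ is an optimal coupling of $S\#b$ and $b'$. Integrating the identity
$$\tfrac12\|y-S(x)\|^2-\tfrac12\|x-S(x)\|^2=f(y)-f(x)+V_x(y)$$
gives (2). For (3), note that $\nabla V_x(y)=S(y)-S(x)$ and
$$0\le V_x\big(y-\nabla V_x(y)/L\big)\le V_x(y)-\|\nabla V_x(y)\|^2/(2L).\qquad\square$$

The next lemma removes boundary effects.

**Lemma 6.2.** *A map $S$ satisfying Assumption 3.3 can be modified outside $\Omega$ so that $\mathbb ES=\mathrm{id}$ on all of $\mathbb R^d$, while $S$ remains almost surely the $L$-Lipschitz gradient of a strongly convex function.*

*Proof.* Let $n$ be an outer normal to $\Omega$ at $y$. The variable $\langle S(y)-y,n\rangle$ is non-positive with mean zero, so it vanishes almost surely. By separability and continuity, almost surely it vanishes for all such pairs $(y,n)$.

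Let $\Pi$ be the nearest-point projection onto $\Omega$. It is the 1-Lipschitz gradient of a convex function, so almost everywhere $\nabla\Pi$ is symmetric and lies between $0$ and $I$. Put $g=\varphi-\|x\|^2/2$ and $v=\nabla g(\Pi x)=S(\Pi x)-\Pi x$. The segment from $\Pi x$ to $\Pi x+v$ lies in $\Omega$ and is orthogonal to $x-\Pi x$. Hence $\Pi(x+tv)=\Pi x+tv$ for $t\in[0,1]$, and so $\nabla\Pi(x)v=v$ almost everywhere.

It follows that $\|x\|^2/2+g\circ\Pi$ has gradient $\mathrm{id}+(S-\mathrm{id})\circ\Pi$. This map agrees with $S$ on $\Omega$ and has mean identity. Its derivative $I+\nabla^2g(\Pi x)\nabla\Pi(x)$ is almost everywhere symmetric, being a Hessian. It has the same eigenvalues as $I+(\nabla\Pi)^{1/2}\nabla^2g(\Pi x)(\nabla\Pi)^{1/2}$, and these lie in $[\min\{\alpha(S),1\},L]$. $\square$

We make this modification until the end of the proof of Theorem 3.4. For an open ball $B$, define
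$$\omega_B(x)=\inf_{y\notin B}\|S(x)-S(y)\|.$$
This vanishes outside $B$. Inside $B$ it equals the distance from $S(x)$ to $S(\partial B)$, because $S$ is a homeomorphism. Note that $L<2$ in all cases of Theorem 3.4.

**Lemma 6.3.** *Let $B$ have centre $x_0$ and radius $r$.*

*(i) If $L<L_d$, then for some $\eta=c_d\kappa^{d+1}\le1$,*
$$\mathbb E\,|\{x\in B:\omega_B(x)\ge\eta r\}|\ge\kappa|B|/8 .$$

*(ii) If $L<2d/(2d-1)$, then with $\eta=\frac14\big(1-\sqrt{L(1-1/(2d))}\big)^2$,*
$$\mathbb P\{\omega_B(x_0)\ge\eta r\}\ge\eta/2 .$$

*Proof.* (i) The divergence theorem and $\mathbb ES=\mathrm{id}$ give $\mathbb E\int_B\operatorname{tr}\nabla S=d|B|$. Since $\lambda_{\min}(\nabla S)\ge\operatorname{tr}\nabla S-(d-1)L$, we obtain
$$\mathbb E\int_B\lambda_{\min}(\nabla S)\ge\kappa|B|.$$
Let $G=\{x\in B:\lambda_{\min}(\nabla S(x))\ge\kappa/2\}$. On $B$ we have $\lambda_{\min}\le\kappa/2+2\cdot\mathbf 1_G$, so $\mathbb E|G|\ge\kappa|B|/4$.

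Let $U$ be the $\eta r$-neighbourhood of $S(\partial B)$. The sphere $\partial B$ is covered by $C_d\eta^{1-d}$ balls of radius $\eta r$. So $U$ is covered by as many balls of radius $3\eta r$, and $|U|\le C_d\eta|B|$. By the area formula for the injective Lipschitz map $S$,
$$(\kappa/2)^d\,|G\cap S^{-1}(U)|\le|U|.$$
For $c_d$ small, this gives $|G\cap S^{-1}(U)|\le\kappa|B|/8$. On the rest of $G$ we have $\omega_B\ge\eta r$.

(ii) Put $\omega=\omega_B(x_0)$ and $V=V_{x_0}$. Choose a unit vector $u$ with $\|S(x_0+ru)-S(x_0)\|=\omega$. By convexity, $V\le\omega r$ on the segment $[x_0,x_0+ru]$. By (3), $\sqrt V$ is $\sqrt{L/2}$-Lipschitz. For a unit vector $z$, comparing $x_0+rz$ with the nearest point of the segment gives
$$\sqrt{V(x_0+rz)}\le\sqrt{\omega r}+r\sqrt{L/2}\,\big(1-\langle z,u\rangle_+^2\big)^{1/2}.$$
Take $L^2$ norms over the noise and over $z$ uniform on the sphere. We have $\mathbb EV(x_0+rz)=r^2/2$, and the spherical mean of $\langle z,u\rangle_+^2$ is $1/(2d)$ for every $u$. Thus
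$$r/\sqrt2\le\sqrt{r\,\mathbb E\omega}+r\sqrt{L(1-1/(2d))/2},$$
which gives $\mathbb E\omega\ge2\eta r$. The claim follows because $\omega\le2r$. $\square$

*Proof of Theorem 3.4.* Normalise $f$ in Lemma 6.1 to vanish at a fixed point. Then $\mathbb Ef=0$, and (2) and (3) yield
$$F(b')-F(b)\ge\frac{\Delta^2}{2L},\qquad\text{where }\Delta:=\mathbb EW_1(S\#b,S\#b').$$
It remains to show that $\Delta\gtrsim w^q$, where $w=W_1(b,b')$. We may assume $w>0$.

*Case (b).* Let $\sigma$ be the density of $b-b'$ and let $m=\|\sigma\|_\infty$, so that $w\lesssim m$. The Landau–Kolmogorov inequality gives $\|\nabla\sigma\|_\infty\lesssim m^{1-1/k}$. Hence there is a ball $B$ of radius $r=cm^{1/k}$ on which $\sigma$ has constant sign and $|\sigma|\ge m/2$. The function $\omega_B$ is a 1-Lipschitz function of $S(x)$ and vanishes outside $B$. By duality and Lemma 6.3(i),
$$\Delta\ge\mathbb E\Big|\int\omega_B\,\sigma\Big|\ge\frac m2\cdot\eta r\cdot\frac{\kappa|B|}8\gtrsim m^{1+(d+1)/k}.$$

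*Case (a).* We approximate a test function, step by step, by averages of Lipschitz functions of $S$. Let $g\ge0$ be compactly supported and $\Lambda$-Lipschitz. With $\eta$ from Lemma 6.3(i), define
$$H(z)=\inf_{y\in\mathbb R^d}\Big\{g(y)+\frac\Lambda\eta\|z-S(y)\|\Big\},\qquad g^\sharp=g-\mathbb E[H\circ S].$$
The function $H$ is $(\Lambda/\eta)$-Lipschitz, and $0\le H\circ S\le g$. Therefore $0\le g^\sharp\le g$, the function $g^\sharp$ is $(3\Lambda/\eta)$-Lipschitz, and
$$\int(g-g^\sharp)\,d(b-b')\le(\Lambda/\eta)\,\Delta. \tag{4}$$

To each $x_0$ with $g(x_0)>0$, attach the ball $B$ with centre $x_0$ and radius $r=g(x_0)/(2\Lambda)$. Then
$$\omega_B(x)\ge\eta r\quad\Longrightarrow\quad H(S(x))\ge g(x_0)/2. \tag{5}$$
Indeed, in the infimum defining $H(S(x))$, the first term is at least $g(x_0)/2$ when $y\in B$. The second is at least $\Lambda r=g(x_0)/2$ when $y\notin B$.

By Vitali's covering lemma, there are countably many disjoint balls $B_i$ of this kind, with centres $x_i$, whose fivefold enlargements cover $\{g>0\}$. On the enlargement of $B_i$ we have $g\le\frac72g(x_i)$. Together with (5) and Lemma 6.3(i), this gives
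$$\int g\le\tfrac72\,5^d\sum_ig(x_i)|B_i|,\qquad \mathbb E\int H\circ S\ge\frac\kappa{16}\sum_ig(x_i)|B_i|.$$
Hence
$$\int g^\sharp\le(1-p)\int g,\qquad p=\frac{\kappa}{56\cdot5^d}. \tag{6}$$

Now take a 1-Lipschitz function $g_0$ with $\int g_0\,d(b-b')=w$. After adding a constant and changing it outside $\Omega$, we may assume that $0\le g_0\le D$ and that $g_0$ vanishes at distance more than $D$ from $\Omega$. Put $A=3/\eta$ and $g_{n+1}=g_n^\sharp$, using $\Lambda=A^n$ at step $n$. Summing (4), and using $\int g_n\,db'\ge0$, we find
$$w\le A^n\Delta+\int g_n\,db\le A^n\Delta+C_0e^{-pn}\qquad\text{for all }n\ge0. \tag{7}$$
The last step uses (6) and the density bound on $b$. We may take $C_0\ge D$. The choice $n=\lceil p^{-1}\log(2C_0/w)\rceil$ gives $\Delta\gtrsim w^{1+(\log A)/p}$. This exponent is at most $C_d\kappa^{-1}\log(e/\kappa)$, and it may be increased because $w\le D$.

*Case (c).* Repeat the construction with $\eta$ from Lemma 6.3(ii). Applying (5) at $x=x_0$ gives the pointwise bound $g^\sharp\le(1-\eta/4)g$. So (7) holds for every $b$, with $p=\eta/4$ and $C_0=D$, and we conclude in the same way. $\square$

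### Rates of convergence

*Proof of Theorem 4.1.* In case (a), $T_0\#\mu$ has density at most $R\alpha^{-d}$. In case (b), let $f_\mu$ be the density of $\mu$. For $T\in\mathcal C$, the density of $T\#\mu$ is $(f_\mu/\det\nabla T)\circ T^{-1}$ on $T(\Omega)$ and zero elsewhere. Its $C^k(\mathbb R^d)$ norm is uniformly bounded, because the derivatives of $f_\mu$ up to order $k$ vanish on $\partial\Omega$. In all three cases, Theorem 3.4 therefore applies conditionally on $\mu$.

Let $\ell_T=\frac12W_2^2(T\#\mu,\nu)-\frac12W_2^2(T_0\#\mu,\nu)$ and $\mathcal E(T)=\mathbb E\ell_T$. For $y\in\Omega$, the function $\frac12\|\cdot-y\|^2$ is $D$-Lipschitz on $\Omega$. Gluing couplings thus gives
$$|\ell_T-\ell_{T'}|\le DW_1(T\#\mu,T'\#\mu)\le D\sup_\Omega\|T-T'\|.$$
By Theorem 3.4 and Jensen's inequality, for all $T\in\mathcal C$,
$$\rho_1(T,T_0)\lesssim\mathcal E(T)^{1/(2q)},\qquad\mathbb E\ell_T^2\lesssim\mathcal E(T)^{1/q}.$$
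Since $\ell_T$ is bounded, Bernstein's inequality yields
$$\mathbb P\{M_N(T)-M_N(T_0)\le\mathcal E(T)/2\}\le\exp\big(-cN\mathcal E(T)^{2-1/q}\big).$$

For $\epsilon\ge1/N$, take an $(\epsilon/D)$-net in $\mathcal C$ of log-cardinality at most $C\epsilon^{-v}$. Here $v=d$ in cases (a) and (c), and $v=d/(k+1)$ in case (b). If $\mathcal E(\hat T_N)\ge5\epsilon$, then some point $T$ of the net has $\mathcal E(T)\ge4\epsilon$ and $M_N(T)-M_N(T_0)\le2\epsilon$. Consequently,
$$\mathbb P\{\mathcal E(\hat T_N)\ge5\epsilon\}\le\exp\big(C\epsilon^{-v}-cN\epsilon^{2-1/q}\big).$$
Let $\epsilon$ be a large constant times $N^{-1/(2-1/q+v)}$. The right-hand side is then at most $\exp(-\epsilon^{-v})\lesssim\epsilon$. Thus $\mathbb E\,\mathcal E(\hat T_N)\lesssim\epsilon$, and
$$\mathbb E\rho_1(\hat T_N,T_0)\lesssim N^{-1/(4q-2+2qv)}.$$
This proves (a) and (c). In case (b) we have $q\le2$, so $4q-2+2qv\le2+8(d+1)/k$. $\square$

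### The lower bound

Let $\Omega=[-1,1]^d$, $r_0=1/(2d)$ and $K=[-r_0,r_0]^d$. Call $\psi\in C^2(\mathbb R^d)$ *face preserving* if, for each $i$, $\partial_i\psi(x)=x_i$ whenever $|x_i|=1$. The gradient of a convex face preserving function maps $\Omega$ into itself, since $\partial_i\psi$ is non-decreasing in $x_i$.

Choose a smooth even function $\theta$ such that
$$\theta(t)=t^2/2\ \text{ for }|t|\le r_0,\qquad\theta'(t)=0\ \text{ for }|t|\ge1,\qquad-\tfrac1{d-1}\le\theta''\le1.$$
This is possible because $r_0<(1-r_0)/(d-1)$. For $j=1,\dots,d$, put
$$\varphi_j(x)=\frac{\|x\|^2}2-\theta(x_j)+\frac1{d-1}\sum_{i\ne j}\theta(x_i).$$
These functions are face preserving, and
$$0\preceq\nabla^2\varphi_j\preceq L_dI,\qquad\frac1d\sum_j\varphi_j=\frac{\|x\|^2}2,\qquad\nabla\varphi_j(x)=L_d\Pi_jx\ \text{ on }K.$$

A noise map drawn from the $\nabla\varphi_j$ would reveal only the $(d-1)$-dimensional marginals of a measure on $K$. Such noise is not admissible, because the $\varphi_j$ are not strongly convex. Since responses are observed exactly, we must restore strong convexity while keeping the responses under two hypotheses *exactly* equal. The next lemma states what is needed.

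**Lemma 6.4.** *Let $T_\pm\in\mathcal T((1+L_d)/2)$, let $\mu$ be absolutely continuous, and suppose that the measures $b_\pm=T_\pm\#\mu$ are distinct. Suppose that for all sufficiently small $a>0$ there are strongly convex face preserving functions $\psi_1^\pm,\dots,\psi_d^\pm$ with*
$$\nabla^2\psi_j^\pm\preceq(L_d-c_1a)I,\qquad\|\nabla^2(\psi_j^\pm-\varphi_j)\|\le C_1a,\qquad\nabla\psi_j^+\#b_+=\nabla\psi_j^-\#b_-, \tag{8}$$
*where $c_1,C_1>0$ do not depend on $a$. Then the lower bound of Theorem 4.2 holds for $\mu$ and $T_\pm$.*

*Proof.* Put $p=1/(2N)$ and $a=c_2p$, with $c_2$ small enough that (8) is available and $C_1c_2\le(L_d-1)/2$. Define
$$\psi_0^\pm=\frac{\|x\|^2}2-\frac{1-p}{pd}\sum_{j=1}^d(\psi_j^\pm-\varphi_j).$$
This function is face preserving, and its Hessian is within $(L_d-1)/2\le1/2$ of $I$. Under $P_\pm$, let $S=\nabla\psi_0^\pm$ with probability $p$, and $S=\nabla\psi_j^\pm$ with probability $(1-p)/d$ for each $j\ge1$. Then $\mathbb ES=\mathrm{id}$. For a small $c>0$, all the maps involved lie in $\mathcal T(L)$ whenever $L\ge L_d-c/N$.

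By (8), the two samples can be coupled to coincide unless the index $0$ is drawn. Their laws are therefore within $Np=1/2$ in total variation. The distance $\rho_1(T_+,T_-)=W_1(b_+,b_-)$ is positive and independent of $N$, so the two-point bound applies. $\square$

*Proof of Theorem 4.2(i).* Choose a smooth function $\vartheta$, supported in $(-r_0,r_0)$, with $\vartheta(t)=t$ for $|t|\le r_0/2$. Fix $0<h\le r_0/4$ such that $4h\|\vartheta''\|_\infty\le1$.

*The covariate and the two maps.* For $v\in\{\pm1\}^d$, let $\chi(v)=v_1\cdots v_d$. Take a smooth function $w$, supported in $K$, with $\nabla w=h\chi(v)v$ on the ball of radius $h/2$ about each point $hv$. Put
$$T_\pm=\mathrm{id}\pm\delta\nabla w.$$
Fix $\delta\in(0,1/2]$ so small that these maps have the required $C^s$ closeness and lie in $\mathcal T((1+L_d)/2)$.

Let $r=h\delta/4$, and take a smooth probability density supported in the ball of radius $r$ about $0$. Let $\mu$ be the equal mixture of its translates to the $2^d$ points $hv$. Then $b_\pm$ is the equal mixture of its translates to the points
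$$z_v^\pm=h(1\pm\delta\chi(v))\,v.$$
The measures $b_+$ and $b_-$ have disjoint supports.

Changing the sign of $v_j$ changes the sign of $\chi(v)$. Hence, for each $j$, the set $\{\Pi_jz_v^\pm:v\in\{\pm1\}^d\}$ is the same for both signs. It consists of $2^d$ points at mutual distances at least $2h\delta=8r$.

*The noise.* Choose a smooth function $\zeta_j^\pm$ of the coordinates other than $x_j$, supported in $(-r_0,r_0)^{d-1}$ and bounded in absolute value by $2h$. We require it to equal the $j$th coordinate of $z_v^\pm$ within distance $2r$ of $\Pi_jz_v^\pm$, for every $v$. Set
$$\Psi_j^\pm=\frac{\|x\|^2}2-\zeta_j^\pm\,\vartheta(x_j),\qquad\tilde\varphi_j=\frac{\|x\|^2}2-\theta(x_j).$$
Then $\partial_j^2\Psi_j^\pm\ge1/2$ and $0\preceq\nabla^2\tilde\varphi_j\preceq L_dI$. Fix $\lambda\in(0,1]$ with $\lambda\|\nabla^2\Psi_j^\pm\|\le(L_d-1)/2$ everywhere, for all $j$ and both signs. Define
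$$\psi_j^\pm=(1-a-\lambda a)\varphi_j+a\tilde\varphi_j+\lambda a\Psi_j^\pm.$$
These functions are face preserving and satisfy the second condition in (8).

Outside $K$ we have $\nabla^2\Psi_j^\pm=I$, so the spectrum of $\nabla^2\psi_j^\pm$ lies in $[\lambda a,\ L_d-\lambda a(L_d-1)]$. On $K$,
$$\nabla^2\psi_j^\pm=m\Pi_j+\lambda a\nabla^2\Psi_j^\pm,\qquad m=(1-a-\lambda a)L_d+a\le L_d-a(L_d-1).$$
Its eigenvalues are thus at most $L_d-a(L_d-1)/2$. For small $a$, the block of coordinates other than $j$ is at least $I/2$, and its Schur complement is at least $\lambda a/2-O(a^2)>0$. This proves strong convexity and the first condition in (8).

Finally, for $\|y\|\le r$,
$$\nabla\psi_j^\pm(z_v^\pm+y)=(m+\lambda a)\,\Pi_jz_v^\pm+(m\Pi_j+\lambda aI)\,y.$$
So $\nabla\psi_j^\pm\#b_\pm$ depends on the centres only through the set of their projections, which is the same for both signs. This is the third condition in (8), and Lemma 6.4 applies. $\square$

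For the uniform covariate, we solve a Monge–Ampère equation with estimates that survive as one direction degenerates. A related anisotropic limit is studied by other methods in [2].

From now on let $h=1/(4d)$, let $\mu$ be uniform on $K_0=[0,h]^d\subset K$, and put
$$f(x)=\delta\prod_{i=1}^d\cos(\pi x_i/h).$$
For functions that are $2h$-periodic in each variable, let
$$|g|_t=\sum_{\xi\in(\pi/h)\mathbb Z^d}(1+\|\xi\|)^t|\hat g(\xi)|,$$
where $\hat g(\xi)$ are the Fourier coefficients. For integers $t\ge0$, this norm is submultiplicative and dominates the $C^t$ norm.

**Lemma 6.5.** *Let $s\ge2$, and let $\delta>0$ be small enough in terms of $d$ and $s$. For every diagonal matrix $0\prec A\preceq2I$, there is a periodic function $u_A$ with $|u_A|_{s+2}\le C\delta$ such that $x\mapsto Ax+\nabla u_A(x)$ pushes $(1+f)\mu$ forward to $A\#\mu$.*

*If $A_{jj}=a\le1$ and the other diagonal entries lie in $[1,2]$, then $|u_A|_2\le C\delta a$. The constants depend only on $d$ and $s$.*

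*Proof.* Let $g$ be real, of mean zero, and even in each variable. Define a mean-zero function $u$ and a matrix field $H[g]$ by
$$\hat u(\xi)=-\frac{\hat g(\xi)}{\xi^\top A^{-1}\xi},\qquad H[g]=A^{-1/2}\,\nabla^2u\,A^{-1/2}.$$
Then $\operatorname{tr}H[g]=g$ and $|u|_{t+2}\le8|g|_t$. Each entry of $H[g]$ is obtained from $g$ by a Fourier multiplier bounded by $1$. The function
$$\mathcal N(g)=\det(I+H[g])-1-g$$
is a signed sum of products of at least two such entries. On the unit ball it therefore satisfies, uniformly in $A$,
$$|\mathcal N(g)-\mathcal N(g')|_t\le C_d\,(|g|_t+|g'|_t)\,|g-g'|_t. \tag{9}$$

The function $\mathcal N(g)$ is even in each variable. It has mean zero, because $\det(I+H[g])$ is the Jacobian of the degree-one torus map $x\mapsto x+A^{-1}\nabla u(x)$. For small $\delta$, the map $g\mapsto f-\mathcal N(g)$ is thus a contraction of the ball $\{|g|_s\le2|f|_s\}$. Its fixed point $g$ satisfies
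$$\det(I+H[g])=1+f.$$

Let $u_A=u$ be the corresponding function. The map $Ax+\nabla u$ is the gradient of a strongly convex function, so it is a bijection of $\mathbb R^d$. By evenness and periodicity, $\partial_iu=0$ when $x_i\in\{0,h\}$. Since the $i$th component of the map is strictly increasing in $x_i$, it sends $K_0$ onto $AK_0$. Its Jacobian is $(1+f)\det A$, which proves the first claim.

For the second claim, let $\bar u$ and $\bar g$ be the averages of $u$ and $g$ over $x_j$. When $\xi_j\ne0$ we have $\xi^\top A^{-1}\xi\ge1/a$, so
$$|u-\bar u|_2\le a|g|_2\le C\delta a.$$
For $i,l\ne j$, it follows that in the norm $|\cdot|_0$,
$$H_{il}[g]=H_{il}[\bar g]+O(\delta a),\qquad H_{ij}[g]=O(\delta\sqrt a).$$
Every term of the determinant that omits the $(j,j)$ entry contains two off-diagonal factors from row and column $j$. That row and column vanish in $H[\bar g]$. Therefore
$$1+f=(1+H_{jj}[g])\det(I+H[\bar g])+O(\delta a).$$
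Both $f$ and $H_{jj}[g]=\partial_j^2u/a$ average to zero over $x_j$. Averaging the last display gives $|\bar g+\mathcal N(\bar g)|_0\le C\delta a$. By (9), $|\mathcal N(\bar g)|_0\le|\bar g|_0/2$ for small $\delta$. Hence $|\bar u|_2\le8|\bar g|_0\le C\delta a$, as required. $\square$

*Proof of Theorem 4.2(ii).* Let $\beta$ be a smooth function, equal to $1$ near $K_0$ and supported in the interior of $\Omega$. Take $T_-=\mathrm{id}$, and let $T_+$ be the inverse of $\mathrm{id}+\nabla(\beta u_I)$. The potential of $T_+$ is the Legendre transform of $\|x\|^2/2+\beta u_I$. Its difference from $\|x\|^2/2$ tends to zero in $C^s$ as $\delta\to0$. The map $T_+$ is a bijection that fixes every point outside $\Omega$, so it lies in $\mathcal T((1+L_d)/2)$ for small $\delta$. By Lemma 6.5, $b_-=\mu$ and $b_+=(1+f)\mu$.

Put $A_j=(1-a)L_d\Pi_j+aI$, and define
$$\psi_j^-=(1-a)\varphi_j+a\|x\|^2/2,\qquad\psi_j^+=\psi_j^-+\beta u_{A_j}.$$
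Both functions are face preserving. The spectrum of $\nabla^2\psi_j^-$ lies in $[a,\ L_d-a(L_d-1)]$. By Lemma 6.5, we can fix $\delta$, independently of $a$, so that
$$\|\nabla^2(\beta u_{A_j})\|\le a(L_d-1)/2\le a/2.$$
This gives strong convexity and the first two conditions in (8). On $K_0$ the two gradients are $A_jx$ and $A_jx+\nabla u_{A_j}(x)$. Both responses therefore equal $A_j\#\mu$, and Lemma 6.4 applies. $\square$

*Proof of Corollary 4.3.* The upper bounds follow from Theorem 4.1, since $\mathcal P^k(L)\subset\mathcal P^0(L)$ and $\rho^2\le D\rho_1$. For $L\ge L_d$, apply Theorem 4.2(i) with $s=k+2$ and $\varepsilon$ small. Its two models lie in $\mathcal P^k(L)$ once $R$ is large.

It remains to prove the lower bound $cN^{-1/2}$. Let $\mu$ have a smooth density supported in $[-\frac14,\frac14]^d$. Take a smooth $w$, supported in the interior of $\Omega$, with $\nabla w=e_1$ on $[-\frac12,\frac12]^d$. Fix a small $t_0>0$. For $|t|\le t_0/2$, use the regression map $\mathrm{id}+t\nabla w$, and the noise maps $\mathrm{id}+(\pm t_0-t)\nabla w$ with probabilities $(1\pm t/t_0)/2$. These models lie in $\mathcal P^k(L)$.

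The response is $\mu$ translated by $\pm t_0e_1$, so the data amount to $N$ Bernoulli variables. The $\rho_1$ distance between the parameters $0$ and $t$ is $|t|$. The two-point bound with $t=cN^{-1/2}$ completes the proof. $\square$

### The Gaussian model

*Proof of Theorem 5.2, upper bound.* Since $\rho$ is bounded on $\mathcal S$, we may assume $L<2$. For $T\in\mathcal S$, put
$$\Delta_T=T\Sigma T-T_0\Sigma T_0,\qquad Z_T=\|S^{1/2}\Delta_TS^{1/2}\|_F^2,\qquad z(T)=\mathbb EZ_T.$$
As $LI-S\succeq0$, we have $\operatorname{tr}[(LI-S)\Delta_T(LI-S)\Delta_T]\ge0$. Expanding this and using $\mathbb ES=I$ gives
$$z(T)\ge L(2-L)\,\mathbb E\|\Delta_T\|_F^2\gtrsim(2-L)\,\rho^2(T,T_0). \tag{10}$$
The last step uses $W_2(N(0,A),N(0,B))\le\|A^{1/2}-B^{1/2}\|_F\lesssim\|A-B\|_F$, valid for $A,B\succeq\alpha^3I$.

Let $\ell_T$ be as in the proof of Theorem 4.1. Apply (2) with $b=T_0\#\mu$ and $b'=T\#\mu$. Here $V_x(y)=\frac12\|S^{1/2}(y-x)\|^2$, and
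$$S^{1/2}\Delta_TS^{1/2}=\int S^{1/2}(yy^\top-xx^\top)S^{1/2}\,d\gamma.$$
The second moments are bounded, so the Cauchy–Schwarz inequality gives $\int V_x(y)\,d\gamma\ge c_0Z_T$. Hence
$$\ell_T\ge G_T:=\tfrac12\operatorname{tr}[(I-S)\Delta_T]+c_0Z_T.$$
Given $\Sigma$, the first term is centred. Also $(\operatorname{tr}S\Delta_T)^2\le dZ_T$, and $Z_T$ is bounded. It follows that
$$\mathbb EG_T=c_0z(T),\qquad\mathbb EG_T^2\lesssim z(T).$$

Every $G_T$ is a polynomial of degree at most four in the entries of $(\Sigma,S)$. Choose an orthonormal basis of these polynomials in $L^2$ of the law of $(\Sigma,S)$. Let $U$ be the Euclidean norm of the vector of centred sample means of the basis elements, so that $\mathbb EU^2\le C_d/N$. The sample mean of $G_{\hat T_N}$ is at most $M_N(\hat T_N)-M_N(T_0)\le0$. By the Cauchy–Schwarz inequality, almost surely,
$$c_0\,z(\hat T_N)\lesssim U\,z(\hat T_N)^{1/2}.$$
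Thus $\mathbb Ez(\hat T_N)\lesssim1/N$, and (10) completes the proof. $\square$

*Proof of Theorem 5.2, lower bound.* By appending an identity block, we may assume $d=2$. Let $\Sigma=I$ and
$$J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad T_\pm=I\pm tJ,\qquad a=\max\Big\{2(2-L),\frac1{2N}\Big\},\qquad t=\frac{t_0}{\sqrt{2aN}},$$
where $t_0=\min\{1/12,\,1-\alpha,\,\bar\alpha-1\}$. Then $a\le1/2$, $t\le t_0$ and $T_\pm\in\mathcal S$. We construct a noise law for $T_+$ with four atoms.

The matrix $T_+^2$ is proportional to $I+rJ$, where $r=2t/(1+t^2)$. By the intermediate value theorem, the equation $2e=r(a(2-a)+e^2)$ has a root $e\in(0,ra]$. Put
$$S^{(1)}=\begin{pmatrix}2-a&-e\\-e&a\end{pmatrix},\qquad S^{(2)}=JS^{(1)}J.$$
The equation for $e$ says that $S^{(1)}T_+^2S^{(1)}$ is diagonal, and hence so is $S^{(2)}T_+^2S^{(2)}$. The matrices $S^{(1)}$ and $S^{(2)}$ have trace $2$ and determinant at least $a$. Their eigenvalues therefore lie in $[a/2,\,2-a/2]\subset(0,L]$. Give each of them probability $(1-a)/2$.

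Next let
$$y=(1-a)e/a\le2t,\qquad\lambda=1+yt,\qquad u=2(y+t)/\lambda\le6t\le\tfrac12.$$
Give probabilities $a(1\pm u)/2$ to the two matrices $\lambda(I\pm J/2)T_+^{-1}$. They are symmetric, and their eigenvalues lie in $(0,7/4]$ because $t\le1/12$. Since $\lambda(I+uJ/2)=(I+yJ)T_+$, the mean of the noise is
$$(1-a)(I-eJ)+a(I+yJ)=I.$$
The last two atoms produce the response covariances $\lambda^2(I\pm J/2)^2$.

Conjugating every matrix by $\operatorname{diag}(1,-1)$ gives a model for $T_-$. This leaves the two diagonal responses unchanged and exchanges the other two. The Kullback–Leibler divergence between the two sample laws is therefore at most
$$Nau\log\frac{1+u}{1-u}\le4Nau^2\le72\,t_0^2\le\tfrac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Since $T_+$ and $T_-$ commute,
$$\rho(T_+,T_-)=\|T_+-T_-\|_F=2\sqrt2\,t\gtrsim(1+(2-L)_+N)^{-1/2}.$$
The two-point bound completes the proof. $\square$
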